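\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qedd}{\hfill$\blacksquare$}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Sharp $1/k$ Threshold for the Convergence of Tikhonov-based Generalized Nash Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
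\maketitle

\begin{abstract}
The Tikhonov method and the hybrid steepest descent method drive the agents of a monotone game towards the set of optimal generalized Nash equilibria. We ask whether they settle on one equilibrium when the selection function has ties. We prove that they do on every game definable in an o-minimal structure, with no error bound, if the regularization weights $\gamma_k$ are $O(1/k)$. This threshold is sharp: for each definable schedule with $k\gamma_k\to\infty$, however slowly, there is a definable three-agent game on which the iterates circle forever around the regularized solution. For semi-algebraic games, we determine all the nonincreasing weights that guarantee convergence, and all those that guarantee tracking of the regularized solutions.
\end{abstract}

\section{Introduction}
Agents that share limited resources, and whose costs depend on each other's decisions, play a generalized game. If the game is monotone, its variational generalized Nash equilibria (v-GNEs) \cite{FK} can be computed by distributed operator splitting \cite{YP}, but they may form a continuum. One can then look for a v-GNE that minimizes a convex selection function $\phi$, either by the proximal Tikhonov method \cite{FPSL,BAG} or by the hybrid steepest descent method (HSDM) \cite{YO,BAG2}. Both perturb the game by $\gamma_k\nabla\phi$, with vanishing, non-summable weights $\gamma_k$. Benenati, Ananduta and Grammatico \cite[Sec.~IV]{BAG} show that the Tikhonov update and the resolvent instance of the HSDM have the same fixed points, the solutions of the regularized game. They interpret both methods as tracking these solutions.

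The guarantees in \cite{FPSL,BAG} state that every cluster point is optimal. They leave open whether the iterates converge, and whether tracking takes place, when $\phi$ has ties. Ties can occur, for instance, if $\phi$ is linear in the decisions or involves only some of the agents. In this case, convergence of the whole sequence has been obtained under additional conditions that link the weights to the geometry of the problem \cite{Cabot,AC,ACC}. The most recent results for selection over monotone inclusions \cite{BCH1,BCH2} rely on the summability condition of Attouch and Czarnecki \cite{AC}, while \cite{CMS} gives rates for averaged iterates. These results do not say which weights are safe when the geometry of the game is unknown.

In this paper, we answer this question for \emph{tame} problems, that is, problems definable in an o-minimal structure. This class includes the games built from polynomials, roots, exponentials and logarithms. Our results hold for both methods:
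\begin{itemize}
\item If $\gamma_k=O(1/k)$, the iterates converge to an optimal v-GNE on every tame problem (Theorem~\ref{th:conv}).
\item Among definable schedules, no other has this property (Theorem~\ref{th:sharp}). Even $\gamma_k=(\log\log k)/k$ fails.
\item For semi-algebraic problems, convergence is guaranteed exactly when $\inf\{p>0\mid\sum_k\gamma_k^p<\infty\}$ is $1$ or $\infty$, and tracking exactly when it is $\infty$ (Theorem~\ref{th:sa}).
\end{itemize}
In particular, each schedule $k^{-\xi}$ with $0<\xi<1$, such as $\xi=0.6$ in the simulations of \cite{BAG}, fails on some polynomial game.

The reason is that the regularized game exerts weak forces on the set of ties, and these forces can be rotations. We prove that a force strong enough to matter under weights $O(1/k)$ must be a subgradient (Lemma~\ref{le:slow}), and that subgradient forces cannot sustain an oscillation (Proposition~\ref{pr:crit}). To our knowledge, these two statements and the threshold are new. Several tools are borrowed. We compare the iterates with curves of finite length as in \cite{ACom}, and our rescaled limits are an operator analogue of the asymptotic developments in \cite{AB}. We extract limit trajectories as in \cite{BH}, and we exploit the dissipation of subgradient flows as in \cite{Bruck}.

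\paragraph*{Notation} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $(a)_+:=\max\{a,0\}$. A series whose terms are defined only for large $k$ is understood as its tail. Limits of functions of $\gamma$ are taken as $\gamma\downarrow0$.

\paragraph*{Operator theory} For an operator $\mc T$, the graph, the zero set and the resolvent are $\gph\mc T$, $\zer\mc T$ and $\mc J_{\mc T}:=(\Id+\mc T)^{-1}$. The normal cone of a set $C$ is $\nc_C$. A monotone $\mc T$ is maximally monotone if and only if $\Id+\mc T$ is onto \cite[Thm.~21.1]{BC}. It is \emph{cyclically monotone} if $\sum_{i=1}^q\langle v_i,y_i-y_{i+1}\rangle\ge0$ whenever $(y_i,v_i)\in\gph\mc T$ and $y_{q+1}=y_1$. A maximally monotone operator with this property is the subdifferential of a proper closed convex function \cite[Thm.~22.18]{BC}.

\paragraph*{Tame geometry} An o-minimal structure on the real field is a collection of subsets of the spaces $\R^n$, called \emph{definable}. It contains the semi-algebraic sets and is closed under first-order formulas, and its subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. Examples are the semi-algebraic sets and the structure $\R_{\exp}$ generated by the exponential. We use the following facts \cite{DM}.
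\begin{itemize}
\item[(O1)] Near $0^+$, and near $+\infty$, a definable function of one variable is $C^2$, has constant sign, and is constant or strictly monotone. Thus it has a limit in $[-\infty,\infty]$. Its derivative is definable.
\item[(O2)] If $G\subset(0,\infty)\times\R^n$ is definable and $(0,\bar y)$ is in its closure, there is a definable curve $y(\cdot)$ with $(\gamma,y(\gamma))\in G$ for all small $\gamma$ and $y(\gamma)\to\bar y$. This is curve selection, reparametrized by (O1).
\item[(O3)] A positive semi-algebraic function is asymptotic at $0^+$ to $c\gamma^p$, with $c>0$ and $p$ rational.
\end{itemize}

\section{Equilibrium selection in the presence of ties}
We adopt the setting of \cite{BAG}. Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mc X_i$ to minimize $J_i(x_i,x_{-i})$, subject to the $m$ shared constraints $\sum_jA_jx_j\le\sum_jb_j$. Let $\mc X:=\prod_i\mc X_i$ and $F(x):=\col((\nabla_{x_i}J_i(x))_i)$.

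\begin{assumption}\label{as:game}
The set $\mc X$ is compact and convex, and Slater's condition holds. Each $J_i$ is convex and continuously differentiable in $x_i$. On $\mc X$, the map $F$ is monotone and Lipschitz continuous.
\end{assumption}

The agents hold local multipliers $\lambda_i$ and auxiliary variables $\nu_i$, which they exchange over a connected undirected graph with Laplacian $\mc L$. Let $\omega:=\col(x,\lambda,\nu)$ and $\Omega:=\mc X\times\R^{Nm}_{\ge0}\times\R^{Nm}$. The extended Karush--Kuhn--Tucker operator of \cite{YP} is
\begin{equation}\label{eq:kkt}
\mc T(\omega):=\nc_\Omega(\omega)+\begin{bmatrix}F(x)+A^\top\lambda\\ b-Ax+\bar{\mc L}\lambda-\bar{\mc L}\nu\\ \bar{\mc L}\lambda\end{bmatrix},
\end{equation}
where $A:=\diag((A_i)_i)$, $b:=\col((b_i)_i)$ and $\bar{\mc L}:=\mc L\otimes I_m$. It is maximally monotone \cite[Prop.~12.3.6]{FP}. Its zero set $Z:=\zer\mc T$ is nonempty, closed and convex, and the $x$-components of its points are v-GNEs \cite[Thm.~2]{YP}. The goal is to find a point of
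\[
\mc S:=\operatorname{argmin}\{\phi(\omega)\mid\omega\in Z\}.
\]

\begin{assumption}\label{as:phi}
The function $\phi$ is convex, has an $L_\phi$-Lipschitz gradient, and is coercive on $\Omega$.
\end{assumption}

\begin{assumption}\label{as:gamma}
The weights $(\gamma_k)_{k\ge1}$ are positive and nonincreasing, $\gamma_k\to0$, and $\sum_k\gamma_k=\infty$.
\end{assumption}

These three assumptions are in force throughout. Let $\mc T_\gamma:=\mc T+\gamma\nabla\phi$ and fix $\alpha>0$. The Tikhonov method and the resolvent instance of the HSDM are, respectively,
\begin{align}
\omega_{k+1}&=\mc J_{\mc T_{\gamma_k}/\alpha}(\omega_k),\label{eq:tik}\\
\omega_{k+1}&=\mc J_{\mc T/\alpha}\big(\omega_k-\tfrac{\gamma_k}{\alpha}\nabla\phi(\omega_k)\big).\label{eq:hsdm}
\end{align}
Both updates have the fixed point set $Z_{\gamma_k}$, where $Z_\gamma:=\zer\mc T_\gamma$. We denote by $Z_0$ the set of limits of sequences $y_j\in Z_{g_j}$ with $g_j\downarrow0$.

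\begin{definition}
A selection problem is \emph{definable} in an o-minimal structure if $\mc X$, $F|_{\mc X}$ and $\phi$ are, and it is \emph{tame} if it is definable in some such structure. A method \emph{settles} on a problem if, from every initial point, $(\omega_k)$ converges to a point of $\mc S$. It \emph{tracks} if, from every initial point, $\dist(\omega_k,Z_{\gamma_k})\to0$.
\end{definition}

The next lemma collects the estimates that the two methods share. All proofs are in the Appendix.

\begin{lemma}\label{le:basic}
Let the problem be tame, and let $(\omega_k)$ be generated by \eqref{eq:tik} or \eqref{eq:hsdm}. Then $Z_0\neq\varnothing$ and:
\begin{enumerate}
\item The sequence is bounded, $\sum_k\|\omega_{k+1}-\omega_k\|^2<\infty$, and the set $K$ of its cluster points lies in $Z$.
\item Let $(y(\gamma),w(\gamma))\in\gph\mc T_\gamma$ be a definable curve with $y(\gamma)\to\bar y$. There is a sequence $e_k\to0$ such that, for all large $k$ and all $l\ge k$,
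\begin{multline}\label{eq:window}
\|\omega_l-\bar y\|^2\le\|\omega_k-\bar y\|^2+e_k\\
-\tfrac2\alpha\textstyle\sum_{i=k}^{l-1}\langle w(\gamma_i),\omega_{i+1}-y(\gamma_i)\rangle.
\end{multline}
In particular, $\|\omega_k-\bar y\|$ converges if $\sum_k\|w(\gamma_k)\|<\infty$, and hence for every $\bar y\in Z_0$.
\item If $(\omega_k)$ converges, its limit belongs to $\mc S$.
\end{enumerate}
\end{lemma}

\section{Convergence under harmonic weights}
By Lemma~\ref{le:basic}, the cluster points lie on a sphere around any point of $Z_0$. It remains to rule out a perpetual motion along this sphere. To describe the forces that could sustain it, we magnify $\mc T_\gamma$ as $\gamma\downarrow0$.

\begin{definition}
A \emph{scale} is a positive definable function $\sigma$, defined for small $\gamma>0$, with $\sigma(\gamma)=O(\gamma)$. It is \emph{active} if $\sum_k\sigma(\gamma_k)=\infty$. The graph of its \emph{limit operator} $\mc M_\sigma$ consists of the limits of sequences $(y_j,v_j)$ such that $\sigma(g_j)v_j\in\mc T_{g_j}(y_j)$ and $g_j\downarrow0$.
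\end{definition}

\begin{lemma}\label{le:limit}
Let the problem be tame and let $\sigma$ be a scale. Each point of $\gph\mc M_\sigma$ is the limit of a definable curve $(y(\gamma),v(\gamma))$ with $\sigma(\gamma)v(\gamma)\in\mc T_\gamma(y(\gamma))$. Moreover, $\mc M_\sigma$ is maximally monotone and $Z_0\subset\zer\mc M_\sigma$.
\end{lemma}

A limit operator need not be a subdifferential, although the selection term $\nabla\phi$ is one. It must be a subdifferential, however, if its scale is not much smaller than $\gamma$. The proof compares the regularized games for two different weights.

\begin{lemma}\label{le:slow}
Let the problem be tame. If a scale $\sigma$ satisfies
\begin{equation}\label{eq:slow}
\int_0\frac{\sigma(\gamma)}{\gamma^2}\,d\gamma=\infty,
\end{equation}
then $\mc M_\sigma$ is the subdifferential of a convex function.
\end{lemma}

A tame problem can have infinitely many inequivalent scales with distinct limit operators. The proof of the next result therefore does not examine them in order. It builds one scale from a basis of the span of the cluster points.

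\begin{proposition}\label{pr:crit}
Let the problem be tame. If $\mc M_\sigma$ is the subdifferential of a convex function for every active scale $\sigma$, then \eqref{eq:tik} and \eqref{eq:hsdm} settle.
\end{proposition}

Under weights $O(1/k)$, every active scale satisfies \eqref{eq:slow}. This gives our first main result.

\begin{theorem}\label{th:conv}
If $\sup_kk\gamma_k<\infty$, then \eqref{eq:tik} and \eqref{eq:hsdm} settle on every tame problem.
\end{theorem}

\begin{remark}
Conditions of Attouch--Czarnecki type \cite{ACC,BCH1} require, for $\omega^*\in\mc S$, the summability in $k$ of
\[
\textstyle\sup_{(y,w)\in\gph\mc T}\langle-\gamma_k\nabla\phi(\omega^*)-w,\,y-\omega^*\rangle.
\]
This does not follow from the hypotheses of Theorem~\ref{th:conv}. Take $F(x)=e^{-1/x}$ on $[0,1]$, $\phi=-x$ and $\gamma_k=1/k$. For $k\ge2$, the choice $y=1/\log(2k)$ bounds the supremum from below by $1/(2k\log(2k))$.
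\end{remark}

\begin{remark}
Theorem~\ref{th:conv} tolerates errors $\varepsilon_k$ in the updates if $\sum_k\varepsilon_k<\infty$, by the argument of \cite{Lemaire}. For large $l$, the updates are nonexpansive, so the exact run started from $\omega_l$ at time $l$ stays within $\sum_{k\ge l}\varepsilon_k$ of the inexact run. Each exact run converges to a point of the closed set $\mc S$, hence so does the inexact one. This covers the Tikhonov method with finite inner loops, as in \cite[Alg.~1]{BAG}.
\end{remark}

\section{Sharpness and comparison of the weights}\label{sec:sharp}
Next, we construct games whose regularization rotates the set of ties. Let $s,\eta,\psi:[0,\bar\gamma]\to\R_{\ge0}$ be continuous functions that vanish at $0$. Suppose that on $(0,\bar\gamma]$ they are $C^1$ and satisfy, for some $C>0$,
\begin{equation}\label{eq:cond}
\eta>0,\quad\psi'\ge\tfrac1C,\quad s'^2+\eta'^2\le C\min\{1,\eta\psi'\}.
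\end{equation}
Let $\mu:=\psi^{-1}$ and $0<\kappa\le2/C$. Three agents choose $x\in\mc X:=[-1,1]^2\times[0,\psi(\bar\gamma)]$. With $s$ and $\eta$ evaluated at $\mu(x_3)$, their costs and the selection function are
\begin{equation}\label{eq:game}
\begin{aligned}
J_1&=\kappa(\tfrac12\eta x_1^2-sx_1x_2),\quad J_2=\kappa(\tfrac12\eta x_2^2+sx_1x_2),\\
J_3&=\textstyle\int_0^{x_3}\mu,\qquad\phi=-x_3+\tfrac12(\|\lambda\|^2+\|\nu\|^2).
\end{aligned}
\end{equation}
The shared constraint is vacuous, with $A=0$ and $b>0$. Every $x\in\mc X$ with $x_3=0$ is an optimal equilibrium. We write $z:=x_1+\mathrm ix_2\in\mathbb C$ and $d:=x_3$, and we denote the corresponding iterates by $z_k$ and $d_k$.

\begin{lemma}\label{le:rot}
Problem \eqref{eq:game} satisfies Assumptions~\ref{as:game} and~\ref{as:phi}. For $0<\gamma<\bar\gamma$, the set $Z_\gamma$ is the single point with $z=0$, $d=\psi(\gamma)$ and $\lambda=\nu=0$. Let $\omega_1\in\Omega$ with $0<|z_1|\le1$, and suppose that $\sum_k(\eta(\gamma_k)+s(\gamma_k)^2)<\infty$. Then, for both methods:
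\begin{enumerate}
\item $d_k\to0$ and $|z_k|\to R$ for some $R>0$;
\item if $\sum_ks(\gamma_k)=\infty$, every point of the circle $|z|=R$ is a cluster point of $(z_k)$.
\end{enumerate}
\end{lemma}

Thus, $s$ is a rotation speed, and $\eta$ is the damping that monotonicity demands in exchange. The rotation can be made non-summable, with summable damping, as soon as $k\gamma_k\to\infty$.

\begin{theorem}\label{th:sharp}
Let $\gamma_k=\hat\gamma(k)$ for large $k$, where $\hat\gamma$ is definable in an o-minimal structure $\mc O$. Each of \eqref{eq:tik} and \eqref{eq:hsdm} settles on every problem definable in $\mc O$ if and only if
\[
\textstyle\sup_kk\gamma_k<\infty.
\]
If this condition fails, there is a problem \eqref{eq:game}, definable in $\mc O$, on which $(z_k)$ accumulates on a whole circle for every $\omega_1\in\Omega$ with $0<|z_1|\le1$.
\end{theorem}

For semi-algebraic problems, we need no regularity of the weights beyond Assumption~\ref{as:gamma}. Let
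\[
p^*:=\inf\{p>0\mid\textstyle\sum_k\gamma_k^p<\infty\}\in[1,\infty].
\]

\begin{theorem}\label{th:sa}
Each of \eqref{eq:tik} and \eqref{eq:hsdm}
\begin{enumerate}
\item settles on every semi-algebraic problem if and only if $p^*\in\{1,\infty\}$;
\item tracks on every semi-algebraic problem if and only if $p^*=\infty$.
\end{enumerate}
In both cases, the counterexamples have polynomial costs.
\end{theorem}

In particular, the square-summable weights prescribed for the HSDM in \cite[Table~I]{BAG} never guarantee tracking. Table~\ref{tab:comp} compares some common schedules. Finally, tameness cannot be dropped, as is also the case for many convex optimization methods \cite{BP}.

\begin{proposition}\label{pr:wild}
For any weights, there is a two-agent potential game on which neither \eqref{eq:tik} nor \eqref{eq:hsdm} settles.
\end{proposition}

\begin{table}
\centering
\begin{tabular}{l|ccc}
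 & settles & settles & tracks\\
$\gamma_k$ for large $k$ & ($\R_{\exp}$) & (semi-alg.) & (semi-alg.)\\\hline
$1/k$, \ $1/(k\log k)$ & yes & yes & no\\
$(\log\log k)/k$ & no & yes & no\\
$k^{-\xi}$, \ $0<\xi<1$ & no & no & no\\
$1/\log k$ & no & yes & yes
\end{tabular}
\caption{Properties that hold on every problem of the given class, for both the Tikhonov method and the HSDM.}
\label{tab:comp}
\end{table}

\section{Illustrative example}
Let $\alpha=1$ and $\gamma_k=10^{-3}k^{-0.6}$, as in the final simulation of \cite{BAG}. The functions $s=\gamma^{5/3}$, $\eta=\gamma^2$ and $\psi=\gamma^{1/3}$ satisfy \eqref{eq:cond} with $\bar\gamma=1$ and $C=61/3$. For $\kappa=1/11$, we obtain the monotone pseudogradient
\[
F(x)=\col\Big(\tfrac{x_3^6x_1-x_3^5x_2}{11},\ \tfrac{x_3^6x_2+x_3^5x_1}{11},\ x_3^3\Big)
\]
on $[-1,1]^2\times[0,1]$. The regularized solutions $(0,0,\gamma_k^{1/3})$ converge to the origin. By Lemma~\ref{le:rot}, the iterates instead approach a circle of optimal equilibria and travel around it forever. The motion is slow: by the proof of that lemma, the angle covered after $k$ iterations is $\frac{1}{11}10^{-5}\log k+O(1)$. A simulation would therefore suggest convergence, to a point other than the origin. On the same game, the iterates do converge with $\gamma_k=1/k$, and they converge to the origin with $\gamma_k=1/\log(k+1)$.

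\section{Conclusion}
When the selection function has ties, the Tikhonov method and the HSDM need not track their common fixed points, and they need not converge. Among definable schedules, convergence on all tame games is guaranteed precisely by weights of order at most $1/k$. Our analysis concerns the resolvent instance of the HSDM, and we leave open whether the same threshold holds for its forward-backward-forward instance \cite{BAG2}.

\appendix
The convergence proofs use only that $\mc T$ is a definable, maximally monotone operator with closed domain $\Omega$ and $Z\ne\varnothing$. In them, we divide $\mc T$ and $\phi$ by $\alpha$, so that $\alpha=1$. We also discard finitely many iterations, so that $\gamma_kL_\phi\le1$.

\subsection{Proof of Lemma \ref{le:basic}}
Fix $\omega^*\in Z$. For $\gamma,\epsilon>0$, let $y$ be the zero of $\mc T_\gamma+\epsilon(\Id-\omega^*)$. The monotonicity of $\mc T$ gives $\langle\nabla\phi(y),y-\omega^*\rangle\le0$, so $y$ lies in the compact set $\{\omega\in\Omega\mid\phi(\omega)\le\phi(\omega^*)\}$. Letting $\epsilon\downarrow0$, we see that every $Z_\gamma$ meets this set. Hence $Z_0\ne\varnothing$.

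With $\tilde\omega_k:=\omega_{k+1}$ for \eqref{eq:tik} and $\tilde\omega_k:=\omega_k$ for \eqref{eq:hsdm}, the update is
\begin{equation}\label{eq:incl}
\omega_k-\omega_{k+1}-\gamma_k\nabla\phi(\tilde\omega_k)\in\mc T(\omega_{k+1}).
\end{equation}
Let $w\in\mc T_{\gamma_k}(y)$. By the monotonicity of $\mc T$ and the $1/L_\phi$-cocoercivity of $\nabla\phi$ \cite[Cor.~18.17]{BC},
\begin{align*}
&\langle\omega_k-\omega_{k+1}-w,\omega_{k+1}-y\rangle\\
&\quad\ge\gamma_k\langle\nabla\phi(\tilde\omega_k)-\nabla\phi(y),\omega_{k+1}-y\rangle\\
&\quad\ge-\tfrac14\gamma_kL_\phi\|\omega_{k+1}-\tilde\omega_k\|^2.
\end{align*}
Expanding the inner product, we obtain
\begin{multline}\label{eq:step}
\|\omega_{k+1}-y\|^2\le\|\omega_k-y\|^2-\tfrac12\|\omega_{k+1}-\omega_k\|^2\\-2\langle w,\omega_{k+1}-y\rangle.
\end{multline}
If $y(\cdot)$ is a convergent definable curve, its coordinates are monotone near $0$ by (O1). Since the weights are nonincreasing, the points $y_k:=y(\gamma_k)$ satisfy
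\begin{equation}\label{eq:length}
\textstyle\sum_k\|y_{k+1}-y_k\|<\infty.
\end{equation}

1) By (O2), there is such a curve with $y(\gamma)\in Z_\gamma$. Then \eqref{eq:step}, with $w=0$, gives
\[
\|\omega_{k+1}-y_{k+1}\|\le\|\omega_k-y_k\|+\|y_{k+1}-y_k\|,
\]
so $(\omega_k)$ is bounded. Consequently, for any convergent definable curve, $\|\omega_{k+1}-y_{k+1}\|^2-\|\omega_{k+1}-y_k\|^2$ is absolutely summable by \eqref{eq:length}. Summing \eqref{eq:step} now yields $\sum_k\|\omega_{k+1}-\omega_k\|^2<\infty$. The left side of \eqref{eq:incl} thus tends to $0$, and $K\subset Z$ because $\gph\mc T$ is closed.

2) Sum \eqref{eq:step} along the given curve from $k$ to $l-1$, and replace $y_k$ and $y_l$ by $\bar y$ in the two end terms. All the errors are bounded by a multiple of the tail of \eqref{eq:length}, which proves \eqref{eq:window}. If $\sum_k\|w(\gamma_k)\|<\infty$, then \eqref{eq:window} shows that the upper limit of $\|\omega_k-\bar y\|$ does not exceed its lower limit. For $\bar y\in Z_0$, (O2) provides a curve with $w=0$.

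3) Let $\omega_k\to\bar\omega$ and $y\in Z$. We apply \eqref{eq:window} to the curve $(y,\gamma\nabla\phi(y))$. Since $\sum_k\gamma_k=\infty$, we get $\langle\nabla\phi(y),\bar\omega-y\rangle\le0$. Replacing $y$ by $\bar\omega+t(y-\bar\omega)\in Z$ and letting $t\downarrow0$ gives $\langle\nabla\phi(\bar\omega),y-\bar\omega\rangle\ge0$. Hence $\bar\omega\in\mc S$.\qedd

\subsection{Proof of Lemma \ref{le:limit}}
The first claim is (O2), applied to $\{(\gamma,y,v)\mid\sigma(\gamma)v\in\mc T_\gamma(y)\}$. Evaluating two such curves at the same $\gamma$ shows that $\mc M_\sigma$ is monotone. The inclusion $Z_0\subset\zer\mc M_\sigma$ holds by definition. Now fix a point $a$ and a bounded selection $y^\star(\gamma)\in Z_\gamma$. The points $y_\gamma:=\mc J_{\mc T_\gamma/\sigma(\gamma)}(a)$ satisfy $\|y_\gamma-y^\star(\gamma)\|\le\|a-y^\star(\gamma)\|$, so they have a cluster point $y$ as $\gamma\downarrow0$. Then $a-y\in\mc M_\sigma(y)$, which shows that $\Id+\mc M_\sigma$ is onto.\qedd

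\subsection{Proof of Lemma \ref{le:slow}}
Let $\ell(\gamma):=\sigma(\gamma)/\gamma$. This function is bounded near $0$, and $\int_0\ell(\gamma)\,d\gamma/\gamma=\infty$. We first claim that, for each bounded definable function $f$ and each $c\in(0,1)$,
\begin{equation}\label{eq:sv}
f(\gamma)-f(c\gamma)=o(\ell(\gamma)).
\end{equation}
Indeed, $f$ is monotone on some interval $(0,\delta]$. For $0<\delta'<\delta$,
\begin{align*}
\int_{\delta'}^\delta|f(\gamma)-f(c\gamma)|\,\frac{d\gamma}{\gamma}
&=\Big|\int_{c\delta}^{\delta}f\,\frac{d\gamma}\gamma-\int_{c\delta'}^{\delta'}f\,\frac{d\gamma}\gamma\Big|\\
&\le2\log(1/c)\sup|f|.
\end{align*}
The ratio $|f(\gamma)-f(c\gamma)|/\ell(\gamma)$ has a limit by (O1), and a nonzero limit would contradict \eqref{eq:slow}. This proves \eqref{eq:sv}. The case $f=\ell$ gives $\ell(c\gamma)/\ell(\gamma)\to1$.

Next, let $w\in\mc T_\gamma(y)$ and $w'\in\mc T_{\gamma'}(y')$. The monotonicity of $\mc T$ and the convexity of $\phi$ imply
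\begin{align}
\langle w-w',y-y'\rangle&\ge\gamma\langle\nabla\phi(y),y-y'\rangle+\gamma'\langle\nabla\phi(y'),y'-y\rangle\notag\\
&\ge(\gamma-\gamma')(\phi(y)-\phi(y')).\label{eq:two}
\end{align}
Consider a cycle of points $(\bar y_i,\bar v_i)\in\gph\mc M_\sigma$, $i=1,\dots,q$, with indices taken modulo $q$. Let $(y_i(\cdot),v_i(\cdot))$ be the curves of Lemma~\ref{le:limit}. We apply \eqref{eq:two} to curve $i$ at $\gamma$ and to curve $i+1$ at $\gamma'=c\gamma$, and we divide by $\sigma(\gamma)$. Using \eqref{eq:sv} with $f=\ell$ and $f=\phi\circ y_{i+1}$, we find
\begin{multline*}
\langle\bar v_i-c\bar v_{i+1},\bar y_i-\bar y_{i+1}\rangle\\
\ge(1-c)\,\frac{\phi(y_i(\gamma))-\phi(y_{i+1}(\gamma))}{\ell(\gamma)}-o(1).
\end{multline*}
The fractions sum to zero over the cycle. We sum over $i$, let $\gamma\downarrow0$, and then let $c\downarrow0$, to obtain $\sum_i\langle\bar v_i,\bar y_i-\bar y_{i+1}\rangle\ge0$. Thus $\mc M_\sigma$ is cyclically monotone. Being maximally monotone, it is a subdifferential.\qedd

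\subsection{Proof of Proposition \ref{pr:crit}}
For $\omega\in Z$ and $\epsilon>0$, define
\begin{equation}\label{eq:r}
r_{\omega,\epsilon}(\gamma):=\min\{\|w\|\mid w\in\mc T_\gamma(y),\ \|y-\omega\|\le\epsilon\}.
\end{equation}
The minimum is attained because $\gph\mc T_\gamma$ is closed. The function $r_{\omega,\epsilon}$ is definable and at most $\gamma\|\nabla\phi(\omega)\|$.

After a translation, we have $0\in Z_0$. Then $\|\omega_k\|$ converges by Lemma~\ref{le:basic}, so all the points of $K$ have the same norm. If $K=\{0\}$, the sequence converges. Otherwise, let $\omega^1,\dots,\omega^D\in K$ be a basis of $V:=\operatorname{span}K$. Its Gram matrix is invertible. Hence, for all small $\epsilon>0$, the map
\begin{equation}\label{eq:inj}
V\ni\theta\mapsto(\langle\theta,y^j\rangle)_{j=1}^D
\end{equation}
is injective whenever $\|y^j-\omega^j\|\le\epsilon$ for all $j$. Fix such an $\epsilon$ and let $\sigma:=\max_jr_{\omega^j,\epsilon}$. We claim that
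\begin{equation}\label{eq:claim}
\textstyle\sum_k\sigma(\gamma_k)<\infty.
\end{equation}
Suppose not. Then $\sigma$ is an active scale, so $\mc M_\sigma=\partial f$ for a convex function $f$, and $0$ minimizes $f$ by Lemma~\ref{le:limit}. If $(y,w)$ attains the minimum in \eqref{eq:r} for $\omega^j$, then $(y,w/\sigma(\gamma))$ stays bounded as $\gamma\downarrow0$. Thus there are points $(y^j,v^j)\in\gph\mc M_\sigma$ with $\|y^j-\omega^j\|\le\epsilon$.

\emph{Step 1: a limit trajectory.} Choose times with $t_{k+1}-t_k=\sigma(\gamma_k)$, so that $t_k\to\infty$ and $t_{k+1}-t_k\to0$. Let $\hat\omega(t):=\omega_{k+1}$ for $t\in(t_k,t_{k+1}]$. Given $(y,v)\in\gph\mc M_\sigma$, we apply \eqref{eq:window} to the curve $(y(\gamma),\sigma(\gamma)v(\gamma))$ from Lemma~\ref{le:limit}. Since $\|\omega_k\|$ converges, this gives
\begin{equation}\label{eq:approx}
\langle\hat\omega(t')-\hat\omega(t),y\rangle\ge\int_t^{t'}\langle v,\hat\omega(\tau)-y\rangle\,d\tau-o(1)
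\end{equation}
as $t\to\infty$, uniformly in $t'\in[t,t+1]$.

Fix $\bar\omega\in K$, say $\omega_{l_n}\to\bar\omega$, and let $\theta_n(t):=\hat\omega(t_{l_n}+t)$ for $t\in[-1,0]$. By \eqref{eq:approx} at $(y^j,v^j)$, there is a constant $B$ such that each function $t\mapsto\langle\theta_n(t),y^j\rangle+Bt$ is uniformly within $o(1)$ of its running supremum, which is nondecreasing. By Helly's selection theorem, these $D$ functions converge along a subsequence, at every point of $[-1,0]$, to nondecreasing functions. For each $t$, the cluster points of $(\theta_n(t))_n$ lie in $K\subset V$. By the injectivity of \eqref{eq:inj}, the subsequence of $(\theta_n)$ converges pointwise to a function $\theta:[-1,0]\to K$ of bounded variation, with $\theta(0)=\bar\omega$. By dominated convergence,
\begin{equation}\label{eq:exact}
\langle\theta(t')-\theta(t),y\rangle\ge\int_t^{t'}\langle v,\theta(\tau)-y\rangle\,d\tau
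\end{equation}
for all $-1\le t\le t'\le0$ and all $(y,v)\in\gph\mc M_\sigma$.

\emph{Step 2: the trajectory is at rest.} Since $\theta$ has bounded variation, it is differentiable at some $t\in(-1,0)$. Its norm is constant, so $\langle\dot\theta(t),\theta(t)\rangle=0$. Dividing \eqref{eq:exact} by $t'-t$ and letting $t'\downarrow t$, we obtain
\[
\langle-\dot\theta(t)-v,\theta(t)-y\rangle\ge0\qquad\forall(y,v)\in\gph\mc M_\sigma.
\]
By maximality, $-\dot\theta(t)\in\partial f(\theta(t))$. Therefore
\[
f(0)\ge f(\theta(t))+\langle\dot\theta(t),\theta(t)\rangle=f(\theta(t)),
\]
that is, $0\in\mc M_\sigma(\theta(t))$. Now \eqref{eq:exact}, with $(y,v)=(\theta(t),0)$ and $t'=0$, gives $\langle\bar\omega-\theta(t),\theta(t)\rangle\ge0$. As $\|\bar\omega\|=\|\theta(t)\|$, this forces $\bar\omega=\theta(t)$. We conclude that $K\subset\zer\mc M_\sigma$.

In particular, $(\omega^j,0)\in\gph\mc M_\sigma$ for each $j$. The curves of Lemma~\ref{le:limit} then show that $r_{\omega^j,\epsilon}=o(\sigma)$ for each $j$. This contradicts the definition of $\sigma$ and proves \eqref{eq:claim}.

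\emph{Step 3: convergence.} By (O2), there is a definable curve $(y(\gamma),w(\gamma))$ of minimizers in \eqref{eq:r} for $\omega^1$, with $y(\gamma)\to\bar y$ and $\|\bar y-\omega^1\|\le\epsilon$. By \eqref{eq:claim} and Lemma~\ref{le:basic}, $\|\omega_k-\bar y\|$ converges. Its limit is $\|\omega^1-\bar y\|$, because $\omega^1\in K$. Hence $\limsup_k\|\omega_k-\omega^1\|\le2\epsilon$. Since $\epsilon$ is arbitrarily small, $\omega_k\to\omega^1$, and the limit is in $\mc S$ by Lemma~\ref{le:basic}.\qedd

\subsection{Proof of Theorem \ref{th:conv}}
Let $\gamma_k\le c/k$ and let $\sigma$ be an active scale. As $\sigma$ is positive and tends to $0$, it is increasing near $0$ by (O1). For large $k_0$,
\[
\infty=\sum_{k>k_0}\sigma(\gamma_k)\le\int_{k_0}^\infty\sigma(c/t)\,dt=c\int_0^{c/k_0}\frac{\sigma(\gamma)}{\gamma^2}\,d\gamma.
\]
Lemma~\ref{le:slow} and Proposition~\ref{pr:crit} complete the proof.\qedd

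\subsection{Proof of Lemma \ref{le:rot}}
Let $h:=\eta+\mathrm is$, so that $F(z,d)=(\kappa h(\mu(d))z,\mu(d))$. By \eqref{eq:cond}, $h$ and $\mu$ are Lipschitz continuous, hence so is $F$ on $\mc X$. At a point with $d>0$, consider a direction $(\zeta,\delta)\in\mathbb C\times\R$ and let $\epsilon:=\mu'(d)\delta$. The quadratic form of the Jacobian of $F$ equals
\[
\kappa\eta|\zeta|^2+\kappa\operatorname{Re}(h'z\bar\zeta)\,\epsilon+\psi'\epsilon^2,
\]
where $\eta$, $h'$ and $\psi'$ are evaluated at $\mu(d)$. It is nonnegative, because $\kappa|h'|^2|z|^2\le2\kappa C\eta\psi'\le4\eta\psi'$. By continuity, $F$ is monotone on $\mc X$. The remaining parts of Assumptions~\ref{as:game} and~\ref{as:phi} are immediate.

Since $A=0$, the variables $x$ and $(\lambda,\nu)$ are decoupled. Let $0<\gamma<\bar\gamma$. At a zero of $\mc T_\gamma$, we have $\mu(d)=\gamma$. The inclusions for $z$ and for $(\lambda,\nu)$ are then strongly monotone, and they are solved by $0$. This identifies $Z_\gamma$.

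As $\nabla_x\phi$ is constant, both methods generate the same $z_k$ and $d_k$. With $\rho_k:=\mu(d_{k+1})$, we have
\begin{equation}\label{eq:z}
z_{k+1}=\frac{z_k}{1+\kappa h(\rho_k)/\alpha}.
\end{equation}
Indeed, the right side stays in the unit disc, so it solves the constrained update. Once $\gamma_k<\bar\gamma$, we also have
\[
\rho_k-\gamma_k=\alpha(d_k-d_{k+1}),
\]
and $d_{k+1}$ lies between $d_k$ and $\psi(\gamma_k)$. Setting $E_k:=|d_k-\psi(\gamma_k)|$, we deduce that
\[
|d_{k+1}-d_k|\le E_k-E_{k+1}+\psi(\gamma_k)-\psi(\gamma_{k+1}).
\]
The right side telescopes, so $\sum_k|\rho_k-\gamma_k|<\infty$. Hence $\rho_k\to0$ and $d_k\to0$. Since $\eta$, $s$ and $s^2$ are Lipschitz continuous, replacing $\gamma_k$ by $\rho_k$ changes each of the three series in the statement by an absolutely convergent series.

It follows that the product of the moduli of the denominators in \eqref{eq:z} converges, which proves 1). At step $k$, the argument of $z_k$ decreases by $\arctan(\kappa s(\rho_k)/(\alpha+\kappa\eta(\rho_k)))$. These angles are nonnegative and tend to zero. If $\sum_ks(\gamma_k)=\infty$, their sum diverges, which proves 2).\qedd

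\subsection{Proof of Theorem \ref{th:sharp}}
Sufficiency is Theorem~\ref{th:conv}. Suppose that $k\gamma_k$ is unbounded, so that $t\hat\gamma(t)\to\infty$ by (O1). All the statements below hold for large $t$, and dots denote derivatives in $t$. By (O1) and l'H\^opital's rule, the function $\Lambda(t):=-t^2\dot{\hat\gamma}(t)$ tends to $\infty$. Let $Q(t):=\min\{\Lambda(t),t\}$, which is definable and tends to $\infty$ with $\dot Q>0$. Define
\[
\hat s:=\dot Q/Q,\qquad\hat\eta:=\dot Q/Q^{3/2},\qquad\hat\psi:=\hat\gamma+2Q^{-1/2}.
\]
Then $\int^\infty\hat s=\infty$ and $\int^\infty\hat\eta<\infty$.

If $f$ is definable and $t^{-3}\le f(t)\le t^3$, then $t\dot f/f$ has a limit. By l'H\^opital's rule, this limit equals $\lim\log f/\log t\in[-3,3]$, so $\dot f=O(f/t)$. For $f=Q$, this gives $\hat s=O(1/t)$. Since $\hat s$ is not integrable, (O1) gives $\hat s\ge t^{-2}$, and therefore $t^{-5/2}\le\hat\eta\le\hat s$. The same estimate thus applies to $\hat s$ and $\hat\eta$, and both of their derivatives are $O(\hat s/t)$.

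Let $s$, $\eta$ and $\psi$ be the compositions of $\hat s$, $\hat\eta$ and $\hat\psi$ with $\hat\gamma^{-1}$ on a small interval $(0,\bar\gamma]$, extended by zero at $0$. They are continuous and definable in $\mc O$. At $\gamma=\hat\gamma(t)$, we have $\psi'=1+\hat\eta/|\dot{\hat\gamma}|\ge1$ and, for some constant $c$,
\[
s'^2+\eta'^2\le\frac{c\,\hat s^2}{t^2|\dot{\hat\gamma}|^2}=\frac{c\,\hat s^2}{\Lambda|\dot{\hat\gamma}|}\le\frac{c\,\hat\eta^2}{|\dot{\hat\gamma}|}\le c\,\eta\psi'.
\]
Here we used $\hat s^2=Q\hat\eta^2\le\Lambda\hat\eta^2$. The second expression also equals $c(t\hat s)^2/\Lambda^2$, which is bounded. Hence \eqref{eq:cond} holds. By the integral test, $\sum_k\hat s(k)=\infty$ and $\sum_k(\hat\eta(k)+\hat s(k)^2)<\infty$. The pseudogradient of \eqref{eq:game} is definable in $\mc O$, and Lemma~\ref{le:rot} applies.\qedd

\subsection{Proof of Theorem \ref{th:sa}}
\emph{Sufficiency of $p^*=1$.} By (O3), each semi-algebraic scale is asymptotic to $c\gamma^p$ with $p\ge1$. If it is active, then $p=1$ and \eqref{eq:slow} holds. Both methods settle by Lemma~\ref{le:slow} and Proposition~\ref{pr:crit}.

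\emph{Sufficiency of $p^*=\infty$.} Suppose that $K\cap Z_0=\varnothing$. For each $\omega\in K$, there is then an $\epsilon>0$ such that $r_{\omega,\epsilon}$ in \eqref{eq:r} is positive for small $\gamma$. Finitely many of the corresponding open balls cover $K$, so they contain $\omega_k$ for large $k$. By \eqref{eq:incl}, the set $\mc T_{\gamma_k}(\omega_{k+1})$ contains a vector of norm at most $2\|\omega_{k+1}-\omega_k\|$. Thus, by (O3), $\|\omega_{k+1}-\omega_k\|\ge c\gamma_k^p$ for some $c,p>0$ and all large $k$. Since $\sum_k\gamma_k^{2p}=\infty$, this contradicts Lemma~\ref{le:basic}.

Hence some cluster point $\bar\omega$ lies in $Z_0$. As $\|\omega_k-\bar\omega\|$ converges, we have $\omega_k\to\bar\omega\in\mc S$. By (O2), $\dist(\bar\omega,Z_\gamma)\to0$, so both methods also track.

\emph{Necessity in 1).} Let $1<p^*<\infty$. Since $p^*<2p^*-1$, we can choose rationals $p$ and $q$ with
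\[
1<p<p^*<q<2p-1.
\]
Let $r$ be a common denominator of $p$ and $q$, so large that $q+1/r\le2p-1$. The functions $s=\gamma^p$, $\eta=\gamma^q$ and $\psi=\gamma^{1/r}$ satisfy \eqref{eq:cond} on $(0,1]$, because there $\gamma^{2q-2}\le\gamma^{2p-2}\le r\eta\psi'$. Moreover, $\sum_k\gamma_k^p=\infty$ and $\sum_k(\gamma_k^q+\gamma_k^{2p})<\infty$. By Lemma~\ref{le:rot}, neither method settles. The costs are polynomial, since $\mu(d)=d^r$.

\emph{Necessity in 2).} Let $p^*<\infty$ and take an integer $q>\max\{p^*,2\}$. The functions $s=0$, $\eta=\gamma^q$ and $\psi=\gamma$ satisfy \eqref{eq:cond} on $(0,1]$. Lemma~\ref{le:rot} gives $\dist(\omega_k,Z_{\gamma_k})\ge|z_k|\ge R>0$ for large $k$.\qedd

\subsection{Proof of Proposition \ref{pr:wild}}
Two agents choose $(a,d)\in\mc X:=[-1,1]\times[0,1]$, with a vacuous shared constraint and $\phi=-d+\frac12(\|\lambda\|^2+\|\nu\|^2)$. We start from the origin. As in Lemma~\ref{le:rot}, the iterates $(a_k,d_k)$ are the same for both methods and do not depend on $(\lambda,\nu)$. For positive numbers $c_i$, consider the common costs
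\[
P_j(a,d):=\textstyle\frac12\sum_{i=1}^jc_i\big(d-4^{-i}(2+(-1)^ia)\big)_+^2.
\]
The equilibria for $P_j$ are the points of $\mc X$ with $d\le4^{-j}(2+(-1)^ja)$, and the only optimal one has $a=(-1)^j$. The operators $\nabla P_j+\nc_{\mc X}-\gamma\col(0,1)$ are semi-algebraic and cyclically monotone. Their limit operators are then cyclically monotone too, by the curves of Lemma~\ref{le:limit}. Proposition~\ref{pr:crit}, applied to $\nabla P_j+\nc_{\mc X}$, gives $a_k\to(-1)^j$ for the cost $P_j$.

Let $c_1:=1$ and $k_0:=0$. Given $c_1,\dots,c_j$, choose $k_j>k_{j-1}$ such that the run for $P_j$ has $(-1)^ja_{k_j}\ge3/4$, and set $c_{j+1}:=2^{-j}\alpha/(8k_j)$. The limit $P:=\lim_jP_j$ is convex with a Lipschitz gradient, and $\|\nabla P-\nabla P_j\|\le2\sum_{i>j}c_i$ on $\mc X$. Resolvents are nonexpansive, so the runs for $P$ and $P_j$ differ at time $k_j$ by at most $2k_j\sum_{i>j}c_i/\alpha\le1/4$. Thus the run for $P$ satisfies $(-1)^ja_{k_j}\ge1/2$ for every $j$, and it does not converge.\qedd

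\end{document}
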